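# AN URN PROOF OF VOGEL'S ASYMPTOTIC MINIMAX THEOREM FOR THE TWO ARMED BERNOULLI BANDIT

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** Two experiments, Ex I and Ex II, succeed with unknown probabilities $p$ and $q$, where $0<p,q<1$. An experimenter makes $n$ trials and wishes to obtain as many successes as possible. His strategy $s$ selects the experiment for each trial from the earlier choices and outcomes. It may use randomization and may depend on $n$. A strategy $t$ of nature is a pair $p,q$.

Write $\sigma=\max(p,q)$, $\tau=\min(p,q)$ and $\Delta=\sigma-\tau$. Each use of the inferior experiment costs $\Delta$. Following Vogel [13], we give equal weight to the two arrangements $(\sigma,\tau)$ and $(\tau,\sigma)$. Let $\varepsilon_k$ be the probability, averaged over these arrangements, that trial $k+1$ uses the inferior experiment. The loss is

$$L(s,t)=\Delta\sum_{k=0}^{n-1}\varepsilon_k. \tag{1.1}$$

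It is zero when $p=q$, so the proofs will assume $\Delta>0$.

Vogel showed that the minimax order of this loss is $n^{1/2}$. We give a short proof of his theorem. The lower bound is one application of the Cauchy–Schwarz inequality. The upper bound, which is the new part, is a telescoping sum for a strategy run by an urn. Other proofs of lower bounds of this order are in [3], [6] and [7], some with better constants. For upper bounds see [1], [4], [5] and [15].

**2. Statement of the theorems.** Let $S=\{s_n\}$ and $T=\{t_n\}$ be sequences of strategies of the two players, one for each number of trials. The growth of the loss is measured by

$$l(S,T)=\inf\{\lambda \mid L(s_n,t_n)=o(n^\lambda)\}.$$

**THEOREM 1** (Vogel). *There are sequences $S_0$ and $T_0$ with*

$$l(S_0,T)\le l(S_0,T_0)=\tfrac12\le l(S,T_0)$$

*for all $S$ and $T$. Thus $\min_S\max_T l(S,T)=\max_T\min_S l(S,T)=\frac12$.*

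For $T_0$ we may take any sequence such that

$$n^{1/2}|p_n-q_n|\to m>0,\qquad p_n,q_n\to p_0\in(0,1). \tag{2.1}$$

For such a sequence put $c=m^2/(4p_0(1-p_0))$.

For $S_0$ we use the following *urn strategy*. An urn holds an even number $N\ge2$ of balls, of which half are initially marked I and half II. One ball of each kind is *permanent*: its mark never changes.

> At each trial draw two balls at random, with replacement. Perform the experiment marked on the first ball. If it succeeds, copy that mark onto the second ball, unless the second ball is permanent.

**THEOREM 2.** *Let $\rho=(pq)^{1/2}+((1-p)(1-q))^{1/2}$. For all $n$, $s$ and $t$,*

$$L(s,t)\ge \tfrac14\, n\Delta\rho^{2n}. \tag{2.2}$$

*If $T_0=\{t_n\}$ satisfies (2.1), then for every $S$*

$$\liminf_{n\to\infty} n^{-1/2}L(s_n,t_n)\ge\tfrac14\, me^{-c}>0. \tag{2.3}$$

**COROLLARY TO THEOREM 2.** *If (2.1) holds with $m=0.849$ and $p_0=\frac12$, the lower limit in (2.3) exceeds $0.19$ for every $S$.*

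**THEOREM 3.** *For all $n$ and $t$, the urn strategy $s$ with $N$ balls satisfies*

$$L(s,t)\le N+\frac nN. \tag{2.4}$$

*In particular $L(s,t)\le 2n^{1/2}+2$ if $N$ is the least even integer not below $n^{1/2}$.*

With this choice of $N$, Theorem 3 gives $l(S_0,T)\le\frac12$ for every $T$. Theorem 2 gives $l(S,T_0)\ge\frac12$ for every $S$. Together they prove Theorem 1.

The example of $S_0$ in [13] is a different one, the *paired plan* of [12]. It performs Ex I and Ex II in pairs until, at the end of a pair, one of them leads by at least $\alpha$ successes. It then keeps to the leader. The next theorem is not needed for Theorem 1. We include it so that Vogel's example and his upper constant are also proved here.

**THEOREM 4.** *Let $s_n$ be the paired plan with threshold $\alpha_n$, where $n^{-1/2}\alpha_n\to a>0$. Then for every $T$*

$$\limsup_{n\to\infty} n^{-1/2}L(s_n,t_n)\le a+\frac1{4ea}. \tag{2.5}$$

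*If $a=0.292$ to three decimals, this upper limit is less than $0.376$.*

These statements contain the four theorems of [13] and its corollary, whose constant is $0.1876$.

The proof of Theorem 1 in [13] uses an auxiliary game, the Berry–Esseen theorem and the analysis of the paired plan in [12]. The shortest later proof known to us gets the lower bound from relative entropy and the Bretagnolle–Huber inequality ([2]; [7], Chapters 14 and 15). It gets the upper bound from the strategy Exp3 ([1]; [7], Chapter 11). That requires importance-weighted estimates, a second-order expansion of the exponential and a bound on second moments.

Section 3 keeps only the classical Cauchy–Schwarz step behind the Bretagnolle–Huber inequality (see Le Cam [8] and the appendix of [2]). Entropy is unnecessary because the sum to be estimated equals $\rho^k$ for every strategy. Section 4 needs no estimator, expansion, stopping time or tail bound. Its idea is that the permanent balls put into the transition probabilities exactly the factors which cancel the increments of a harmonic sum.

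The ingredients of Section 4 have precedents. Without permanent balls the urn is a form of Moran's model [10]. Su, Zubeldia and Lynch [11] use this copying rule for bandits, and study its absorption probability and its limit for large $N$. Individuals who never change are the "zealots" of voter models [9]. The harmonic sum plays the part of the logarithm in [1], and Zimmert and Marinov [15] use a small bias to offset the second-order error in such an argument. A related rule with a continuous state is shown in [4] to have loss $O(n^{1/2})$, by a much longer proof. We know of no earlier appearance of Theorem 3 or its proof.

**3. Proof of Theorem 2.** Making all random draws in advance represents any strategy as a mixture of deterministic ones. A lower bound for $\varepsilon_k$ survives mixing, so we may take $s$ deterministic.

The string $z\in\{0,1\}^k$ of the first $k$ outcomes then determines the first $k+1$ choices. The last of these choices is wrong under one arrangement and right under the other. Let $w(z)$ and $r(z)$ be the probabilities of $z$ under these two arrangements, respectively. Then

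$$\sum_z w(z)=2\varepsilon_k,\qquad \sum_z r(z)=2(1-\varepsilon_k).$$

Whichever experiment is used at a trial, a success contributes the factor $pq$ to the product $w(z)r(z)$, and a failure contributes $(1-p)(1-q)$. By the binomial theorem $\sum_z (w(z)r(z))^{1/2}=\rho^k$. The Cauchy–Schwarz inequality gives

$$\rho^{2k}\le4\varepsilon_k(1-\varepsilon_k). \tag{3.1}$$

Moreover,

$$1-\rho^2=\Big(\sqrt{p(1-q)}-\sqrt{q(1-p)}\Big)^2=\frac{\Delta^2}{\big(\sqrt{p(1-q)}+\sqrt{q(1-p)}\big)^2}.$$

Thus $\rho\le1$, and (3.1) gives $\varepsilon_k\ge\rho^{2n}/4$ for $k<n$. This proves (2.2). Under (2.1) the same identity shows that $n(1-\rho^2)\to c$. Hence $\rho^{2n}\to e^{-c}$, and (2.3) follows. ∎

*Proof of the Corollary to Theorem 2.* Solving (3.1) gives $2\varepsilon_k\ge1-(1-\rho^{2k})^{1/2}$. The right side decreases with $k$, so for every strategy

$$L(s,t)\ge\frac{n\Delta}2\int_0^1\Big(1-(1-\rho^{2nv})^{1/2}\Big)\,dv\ge\frac{n\Delta}{2}\Big(1-(1-\rho^{n})^{1/2}\Big).$$

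The second inequality holds because the integrand is convex in $v$. For $p_0=\frac12$ we have $\rho^n\to e^{-m^2/2}$. With $m=0.849$ the lower limit is therefore at least

$$\frac m2\Big(1-(1-e^{-m^2/2})^{1/2}\Big)=0.1909\ldots. \qquad ∎$$

**4. Proof of Theorem 3.** Fix either arrangement. Suppose that before some trial $x$ balls bear the mark of the better experiment and $y=N-x$ bear the other mark. The permanent balls ensure that $x,y\ge1$. The expected cost of this trial is $\Delta y/N$. After it, $x$ is replaced by $x'$, where

$$P(x'=x+1\mid x)=\frac{\sigma x(y-1)}{N^2},\qquad P(x'=x-1\mid x)=\frac{\tau y(x-1)}{N^2},$$

and otherwise $x'=x$. Put

$$h(x)=\frac1x+\frac1{x+1}+\dots+\frac1{N-1}.$$

A step up lowers $h$ by $1/x$, and a step down raises it by $1/(x-1)$. Hence

$$E\big(h(x)-h(x')\mid x\big)\ge\frac{\sigma(y-1)-\tau y}{N^2}=\frac{\Delta y-\sigma}{N^2}. \tag{4.1}$$

(Equality holds unless $x=1$. In that case there is no step down, and the term $-\tau y$ is absent.)

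So the expected cost $\Delta y/N$ of a trial is at most $1/N$ plus $N$ times the expected decrease of $h$. Take expectations and sum over the $n$ trials. The decreases telescope and $h\ge0$, so

$$L(s,t)\le\frac nN+N\,h(N/2).$$

Finally $h(N/2)\le1$, since it is a sum of $N/2$ terms, none greater than $2/N$. This proves (2.4), and the proof of Theorem 1 is complete. ∎

**5. Proof of Theorem 4.** We first derive Vogel's bound for the paired plan, inequality (4.1) of [13], by the standard arguments of sequential analysis [14]. Rounding $\alpha$ up does not change the plan, so let $\alpha$ be a positive integer. Suppose for the moment that $n$ is even. The two arrangements then give the same loss, and we take $p>q$.

Let $U_k$ be the lead of Ex I after $k$ pairs, and let $K\le n/2$ be the number of pairs performed. The event $K\ge k$ depends only on the first $k-1$ pairs, so $E(U_K)=\Delta E(K)$. Put

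$$\beta=\frac12\ln\frac{\sigma(1-\tau)}{\tau(1-\sigma)},\qquad \theta=\tanh(\alpha\beta).$$

Take a record of $K$ pairs with $U_K=j>0$, and exchange the two outcomes in every pair. This preserves $K$, changes $U_K$ to $-j$, and multiplies the probability by $e^{-2\beta j}$. Therefore

$$E\big(U_K \,\big|\, K,\ |U_K|=j\big)=j\tanh(j\beta)\le\alpha\theta,$$

and so $\Delta E(K)\le\alpha\theta$. Given any value of $K$ below $n/2$, we have $|U_K|=\alpha$, and the same exchange shows that the leader is the inferior experiment with probability $(1-\theta)/2$. Thus

$$L=\Delta E\Big(K+(n-2K)\frac{1-\theta}2\Big)=\frac{n\Delta(1-\theta)}2+\theta\Delta E(K)\le\frac{n\Delta(1-\theta)}2+\alpha\theta^2. \tag{5.1}$$

For odd $n$ the final bound holds with $n+1$ in place of $n$, since a further trial cannot reduce the loss.

Next,

$$2\beta=\int_\tau^\sigma\frac{dv}{v(1-v)}\ge4\Delta,$$

so $\Delta\le(\operatorname{artanh}\theta)/(2\alpha)$. Let $g(\theta)=(1-\theta)\operatorname{artanh}\theta$. For $v\ge0$ we have $g(\tanh v)=2v/(1+e^{2v})\le1/e$. It follows from (5.1) that

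$$\limsup_{n\to\infty}n^{-1/2}L(s_n,t_n)\le\sup_{0\le\theta<1}f(\theta),\qquad f(\theta)=\frac{g(\theta)}{4a}+a\theta^2.$$

This proves (2.5).

Now let $0.2915\le a\le0.2925$. Since

$$g''(\theta)=-\frac1{(1+\theta)^{2}}-\frac1{1-\theta^2}<-1$$

and $8a^2<1$, the function $f$ is concave. At $\theta=4/5$, where $\operatorname{artanh}\theta=\ln3$, we have

$$f(\tfrac45)=\frac{\ln3}{20a}+\frac{16a}{25}<0.3751,\qquad 0<f'(\tfrac45)=\frac{8a}5-\frac{\ln3-5/9}{4a}<0.004.$$

It suffices to check these inequalities at the two extreme values of $a$, because the first expression is convex in $a$ and the second is increasing. As $f$ lies below its tangent at $4/5$,

$$\sup f\le0.3751+\tfrac15(0.004)<0.376. \qquad ∎$$

## REFERENCES

[1] P. Auer, N. Cesa-Bianchi, Y. Freund, and R. E. Schapire, "The nonstochastic multiarmed bandit problem," *SIAM J. Comput.*, Vol. 32 (2002), pp. 48–77.

[2] S. Bubeck, V. Perchet, and P. Rigollet, "Bounded regret in stochastic multi-armed bandits," *Proc. 26th Conference on Learning Theory* (2013), pp. 122–134; arXiv:1302.1611.

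[3] J. Fabius and W. R. van Zwet, "Some remarks on the two-armed bandit," *Ann. Math. Stat.*, Vol. 41 (1970), pp. 1906–1916.

[4] S. Gadat, F. Panloup, and S. Saadane, "Regret bounds for Narendra-Shapiro bandit algorithms," arXiv:1502.04874 (2015).

[5] A. Garivier, E. Kaufmann, and T. Lattimore, "On explore-then-commit strategies," arXiv:1605.08988 (2016).

[6] V. A. Kobzar and R. V. Kohn, "A PDE-based analysis of the symmetric two-armed Bernoulli bandit," arXiv:2202.05767 (2022).

[7] T. Lattimore and C. Szepesvári, *Bandit Algorithms*, Cambridge University Press, 2020.

[8] L. Le Cam, "Convergence of estimates under dimensionality restrictions," *Ann. Statist.*, Vol. 1 (1973), pp. 38–53.

[9] M. Mobilia, "Does a single zealot affect an infinite group of voters?" *Phys. Rev. Lett.*, Vol. 91 (2003), 028701.

[10] P. A. P. Moran, "Random processes in genetics," *Proc. Cambridge Philos. Soc.*, Vol. 54 (1958), pp. 60–71.

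[11] L. Su, M. Zubeldia, and N. Lynch, "Collaboratively learning the best option, using bounded memory," arXiv:1802.08159 (2018).

[12] W. Vogel, "A sequential design for the two armed bandit," *Ann. Math. Stat.*, Vol. 31 (1960), pp. 430–443.

[13] W. Vogel, "An asymptotic minimax theorem for the two armed bandit problem," *Ann. Math. Stat.*, Vol. 31 (1960), pp. 444–451.

[14] A. Wald, *Sequential Analysis*, New York, Wiley, 1947.

[15] J. Zimmert and T. V. Marinov, "Incentive-compatible bandits: importance weighting no more," arXiv:2405.06480 (2024).
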